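# Can Evolutionary Clustering Reach the Approximation Threshold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantees for evolutionary clustering stop where plain local search stops. The GSEMO, a simple multi-objective evolutionary algorithm, has been proved to achieve the ratio $3+\epsilon$ for discrete $k$-median and $9+\epsilon$ for $k$-means. We give a binary encoding and an explicit fitness function with which the GSEMO achieves $1+2/e+\epsilon\approx1.736+\epsilon$ for discrete $k$-median, in expected polynomial time for every fixed $\epsilon>0$. The constant $1+2/e$ is optimal unless NP = RP. For $k$-means we obtain $11/3+\epsilon$ in every dimension. Both ratios beat the best published ones for local search, $2.836+\epsilon$ and $9+\epsilon$, and were previously reached by rounding linear programs. The GSEMO solves no linear program and uses bit-wise mutation only. The main new step shows that mutations of constant size find a fractional clustering, on a grid of constant size, whose cost is within $1+\epsilon$ of the integral optimum.

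## I. Introduction

Clustering asks for a few centers that represent a data set well. Its usual formulations are NP-hard, and evolutionary algorithms (EAs) have long been applied to them as heuristics [1]. The first worst-case analysis is due to Qian [2], who studied the GSEMO [3]. He proved the optimal ratio 2 for $k$-*t*MM and $k$-center, the ratio $3+\epsilon$ for discrete $k$-median, the ratio $9+\epsilon$ for $k$-means in fixed dimension, and a bicriteria bound under individual fairness. He asked whether EAs can achieve better ratios. We know of no later improvement.

The constants 3 and 9 come from imitating swap-based local search, for which they are tight [4], [5]. Local search with a modified objective achieves $2.836+\epsilon$ for $k$-median [6]. Other methods have gone much further. For $k$-median, the ratio $2+\epsilon$ of [7], [8] was recently lowered to $1+2/e+\epsilon$ [9], which matches the hardness bound [10], [11]. For $k$-means, the best published ratio is $11/3+\epsilon$ [12]. These last two algorithms solve a linear program, move its solution to a grid, round it, and remove surplus centers by a separate reduction [13]. Can mutation and selection do all of this work?

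We show that they can. For discrete $k$-median, the GSEMO achieves the ratio $1+2/e+\epsilon$ with at most $k$ centers. For fixed $\epsilon$, the expected number of iterations is polynomial in the input size. No randomized polynomial-time algorithm achieves a constant below $1+2/e$ unless NP = RP, so this determines the best ratio available to EAs.

For $k$-means, the GSEMO achieves the ratio $11/3+\epsilon$. The number of iterations has no exponential dependence on the dimension.

The two ratios are not new for unrestricted algorithms. What is new is that they are achieved by an EA, and more generally by a search that changes a constant number of bits at a time. As in [2], the problem is reformulated with several objectives. A solution holds ordinary centers and also *copies*, each of which counts as a fixed fraction of a center. Its fitness is computed from the distances of each data point to its nearest center and to a constant number of nearest copies.

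The analysis has three parts.

1. Without centers, the population finds a nearly optimal fractional clustering (Lemma 2). This is the main new step. It adapts the truncated potential and the tree-shaped swaps of Cohen-Addad et al. [6].
2. A small mutation can always remove copies without increasing a penalized fitness (Lemma 5). We use the iterative rounding of Byrka et al. [8], with the tapered coefficients, potential and comparison inequality of OpenAI [9], in the sequential form of Hajiaghayi, Mahdian and Mirrokni [14]. Splitting large steps and tracking an exponential function of the size are ideas from [12]. An EA may replace a solution by an unrelated better one at any time, so we cannot follow a single rounding trajectory. We instead pay for all errors within each step.
3. The first two parts need a constant number of centers in reserve. If the instance cannot spare them, it is stable and ordinary swaps suffice (Lemma 6). This follows [15], [16], and a similar case distinction appears in [7].

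Section II defines the problems and the GSEMO. Sections III and IV treat discrete $k$-median and $k$-means, and Section V concludes.

## II. Preliminaries

### A. $k$-Clustering

**Definition 1 (Discrete $k$-Median Clustering).** The input is a set $\mathcal D$ of $n$ data points, a finite set $F$ of candidates, a metric $d$ on $\mathcal D\cup F$ and an integer $k$. The task is to choose $S\subseteq F$ with $|S|\le k$ minimizing $\sum_{v\in\mathcal D}d(v,S)$, where $d(v,S)=\min_{u\in S}d(v,u)$.

**Definition 2 ($k$-Means Clustering).** The input is a set $\mathcal D\subseteq\mathbb R^l$ of $n$ data points and an integer $k$. The task is to choose $S\subseteq\mathbb R^l$ with $|S|\le k$ minimizing $\sum_{v\in\mathcal D}d(v,S)^2$, where $d$ is the Euclidean distance.

Section IV reduces $k$-means to a finite candidate set $F$. We therefore write
$$\mathrm{cost}(S)=\sum_{v\in\mathcal D}d(v,S)^p,$$
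with $p=1$ for $k$-median and $p=2$ for $k$-means. Let $\mathrm{OPT}_m$ be the least cost of at most $m$ candidates, and let $\mathrm{OPT}=\mathrm{OPT}_k$. We assume $1\le k<|F|$. Let $d_{\max}$ and $d_{\min}$ be the largest and the smallest positive distance between $\mathcal D$ and $F$, and put $\Delta=d_{\max}/d_{\min}$. We write $s_+=\max\{s,0\}$.

### B. GSEMO

The GSEMO maximizes several objectives over $\{0,1\}^N$.

**Definition 3 (Domination).** A solution $x$ *weakly dominates* $x'$ if it is at least as good in every objective. It *dominates* $x'$ if it is also strictly better in some objective.

**Algorithm 1 (GSEMO).** Start with the population $P=\{\mathbf 0\}$ and repeat:

1. Select $x\in P$ uniformly at random.
2. Obtain $x'$ by flipping each bit of $x$ independently with probability $1/N$.
3. If no member of $P$ dominates $x'$, remove the members that $x'$ weakly dominates and insert $x'$.

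This is the version in [2] without its limit on the number of 1-bits. As there, fitness values are real numbers and time is measured in iterations.

## III. Theoretical Analysis of the GSEMO for Discrete $k$-Median Clustering

We carry the exponent $p\in\{1,2\}$ through this section, so that Section IV can reuse the proofs. Fix $\epsilon\in(0,1)$. Let $\theta=1/\lceil c_0/\epsilon\rceil$, where $c_0\ge8$ is a sufficiently large absolute constant. Define the integers
$$\Lambda=\theta^{-5},\qquad g=\theta^{-6},\qquad Q=2(g+1)(g^2+1)^g,$$
$$w=gQ,\qquad M=g^2Q,\qquad J=800M^4,\qquad L=J^3.$$
They depend only on $\epsilon$, and $w/M=Q/w=\theta/\Lambda$. Constants hidden by $O(\cdot)$ are absolute, while those in $O_\epsilon(\cdot)$ may depend on $\epsilon$.

Each candidate receives one *center bit* and $2M$ *copy bits*, so $N=(2M+1)|F|$. A solution $x=(S,Y)$ consists of a set $S\subseteq F$ of centers and a set $Y$ of copies located at candidates. A copy stands for $1/M$ of a center.

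Let $I=\{0,1/M,\dots,1\}$. For a data point $v$, let $d_{(1)}\le d_{(2)}\le\cdots$ be its distances to the copies, with $d_{(i)}=\infty$ for $i>|Y|$. For $y\in I$ put
$$V_v(y)=\frac1M\sum_{i\le yM}d_{(i)}^p,\qquad C_v=V_v(1).$$
Thus $C_v$ is the fractional cost of $v$. Its smoothed version is
$$\Psi_v=C_v+\frac1M\sum_{i=1}^{w}\Big(1-\frac iw\Big)\min\{d_{(M+i)}^p,\Lambda C_v\},\qquad \Psi(Y)=\sum_v\Psi_v .$$
Note that $C_v\le\Psi_v\le(1+\theta)C_v$.

For $p=1$ we take, following [9], [14],
$$A(t)=1+2\int_0^1(1-e^{-st})\,ds\qquad(0\le t\le1).$$
For $p=2$ we take $A\equiv11/3$. Put
$$\alpha=A(1),\qquad \tau(t)=A'(t)/2,\qquad a(t,y)=A(t)+2\tau(t)(y-t).$$
So $\alpha=1+2/e$ for $p=1$. In both cases $0\le\tau\le1/2$ and $-2/3\le A''\le0$, and concavity gives $a(t,y)\ge A(y)\ge1$. For $S\neq\emptyset$ define
$$\Phi(S,Y)=\min_{t\in I}\sum_{v}\min_{y\in I}\Big(1+\frac yM\Big)\Big[\Big(a(t,y)+\frac2M\Big)V_v(y)+(1-y)\,d(v,S)^p\Big].$$
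In words, a data point takes a fraction $y$ of its service from copies, at a surcharge, and the rest from its nearest center.

With $\alpha'=(1+1/M)(\alpha+2/M)$, the reformulated problem is
$$\max_{x=(S,Y)}\big(-f(x),\,-|S|,\,-|Y|\big),\qquad f(x)=\begin{cases}\alpha'\Psi(Y),&S=\emptyset,\\ \Phi(S,Y),&S\ne\emptyset.\end{cases}\tag{1}$$
Here $f=\infty$ if $S=\emptyset$ and $|Y|<M$. If $Y=\emptyset$, then $f(x)=\mathrm{cost}(S)$. The output is the cheapest member of $P$ with $Y=\emptyset$ and $|S|\le k$.

Theorem 1 shows that the output reaches the ratio $1+2/e+\epsilon$. We begin with a form of the fitness-level argument. Call a set of solutions *closed* if it contains every solution that weakly dominates one of its members.

**Lemma 1.** Let $\mathcal X_0=\{\mathbf0\},\mathcal X_1,\dots,\mathcal X_T$ be closed. Suppose that for $j<T$, every member of $\mathcal X_j$ is within Hamming distance $r$ of $\mathcal X_{j+1}$. Then $P$ meets $\mathcal X_T$ after at most $eTN^{r+2}$ iterations in expectation, and it does so from then on.

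*Proof.* Once a solution has been generated, $P$ always contains one that weakly dominates it. So a closed set that has been reached is never lost. The population has at most one member for each pair $(|S|,|Y|)$, so $|P|\le N^2$. A prescribed nonempty set of at most $r$ bits is flipped, with no other bit, with probability at least $1/(eN^r)$. Each level therefore takes at most $eN^{r+2}$ iterations in expectation. ∎

We measure progress by
$$H(x)=f(x)+G(\sigma(x)),\qquad \sigma(x)=M\max\{|S|,1\}+|Y|,\qquad G(\sigma)=G_0e^{\sigma/L},$$
where $G_0>0$ is chosen later. The algorithm does not know $H$, but every set $\{x:H(x)\le B\}$ is closed. We will use
$$G(\sigma+s)-G(\sigma)\le\frac{G(\sigma)}L\Big(s+\frac{s^2}L\Big)\ \ (|s|\le L),\qquad G(\sigma-1)-G(\sigma)\le-\frac{G(\sigma)}{2L}.\tag{2}$$

A *move* is a change to the current solution. For a family of moves with nonnegative weights, each applied separately to that solution, $\partial$ denotes the weighted sum of the changes in a quantity. For a random family we also take the expectation.

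**Lemma 2.** Let $x=(\emptyset,Y)$ with $|Y|\ge M$, and let $\emptyset\ne O\subseteq F$. There is a family of moves of total weight at most $7M|F|$, each flipping at most $Q$ copy bits and no center bit, such that
$$\partial H\le(1+O(\theta))\,\alpha\,\mathrm{cost}(O)+2G(M+M|O|)-(1-O(\theta))H(x).$$

*Proof.* We may let a move put more than $2M$ copies at one location. Discarding the surplus leaves $\Psi$ unchanged and lowers $G$.

For a data point $v$, let $T_v$ be its $M$ nearest copies, let $o_v$ be its nearest point of $O$, and let $\delta_v=d(v,o_v)$.

*Step 1: tokens and partners.* For $o\in O$, let $\Gamma(o)$ be the $M$ copies nearest to $o$. For each $c\in\Gamma(o)$ create a *token* $(o,c)$, *owned* by $c$. Adding this token means adding one copy at $o$. A copy is *heavy* if it owns more than $g$ tokens, and *light* otherwise.

A copy $c$ is *spare* if some $o\in O$ satisfies $c\notin\Gamma(o)$ and $d(c,o)\le2d(c,O)$. Every copy without tokens is spare. Let $z$ be the number of spare copies.

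Call $v$ *remote* if $C_v<\theta^3\delta_v^p$. Its *core* is $\{c\in T_v:d(v,c)\le\theta\delta_v\}$. By Markov's inequality the core has at least $(1-\theta)M$ copies. Select a maximal family of remote points with pairwise disjoint cores.

For each selected $v$, assign distinct tokens at $o_v$ to the copies of its core, as their *partners*. A core copy $c\in\Gamma(o_v)$ receives its own token $(o_v,c)$. Every other core copy is spare, since
$$d(c,o_v)\le(1+\theta)\delta_v\le2(1-\theta)\delta_v\le2d(c,O).$$
If such a copy is light, draw an edge from it to its partner.

If a token receives $j>g$ edges, create $\lceil j/g\rceil-1$ ownerless duplicates of it. Redistribute these edges, and the corresponding partners, so that each token receives at most $g$ edges. At most $z/g$ duplicates are created, and the partners within a core remain distinct.

*Step 2: the moves.* A light copy together with its tokens forms a *block*. Each remaining token is a block by itself. The edges define a graph on the blocks, with degree at most $g^2+1$ and with at most one edge leaving each block.

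In each connected component, ignore directions and take a breadth-first tree. At most one edge of the component lies outside this tree. Choose $\xi$ uniformly modulo $g$, and cut all edges between depths $j$ and $j+1$ for $j\equiv\xi$. Each edge is cut with probability at most $1/g$. Each remaining component consists of at most two subtrees with at most $g$ levels, so it contains at most $Q$ copies and tokens.

Each remaining component gives a *main move* of weight 1, which deletes its copies and adds its tokens. Thus:

- every token is added by exactly one main move;
- every copy is deleted by at most one main move, and that move adds all tokens the copy owns.

We also include the deletion of each single spare copy, with weight $12/g$. The total weight is at most $|Y|+M|O|+13z/g\le7M|F|$.

*Step 3: the size.* Put $\nu=M|O|-|Y|$ and $z'=z+\nu_+$. If $c$ owns $t_c$ tokens, then $\sum_c(t_c-1)=\nu$, and so $\sum_c(t_c-1)_+\le z'$. In particular, at most $z'/g$ copies are heavy.

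The changes of $\sigma$ in the main moves therefore sum to at most $\nu+2z'/g$. Their absolute values are at most $Q$ and sum to at most $4z'$. Using (2) and $L\ge gQ$, and including the spare deletions, we get
$$\partial G\le\frac GL\Big(\nu+\frac{6z'}g-\frac{6z}g\Big)\le\frac GL(\nu+\nu_+)\le2Ge^{\nu/L}-G.\tag{3}$$
Here $G=G(\sigma(x))$ and $Ge^{\nu/L}=G(M+M|O|)$.

*Step 4: one data point under the main moves.* Fix $v$ and drop its subscript from $T,o,\delta,C$. Write $d_c=d(v,c)$. We prove that
$$\partial\Psi_v\le\delta^p-C+O(\theta)(C+\delta^p).\tag{4}$$

Choose a bijection $\mu:T\to\Gamma(o)$ that fixes $T\cap\Gamma(o)$. Then $d(o,\mu(c))\le d(o,c)$, so $d(v,\mu(c))\le d_c+2\delta$. After a main move, represent $c\in T$ by the first available of the following:

1. the token $(o,\mu(c))$, if it was added;
2. $c$ itself, if it was not deleted;
3. $\mu(c)$, which in this case survives and lies outside $T$.

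The $M$ representatives are distinct. The representative of $c$ differs from $c$ in at most two moves, and it is always within $d_c+2\delta$ of $v$. Hence the positive changes of $C$ sum to $O(C+\delta^p)$.

Let $m(r)$ be the number of copies within distance $r$ of $v$. Put
$$r_0=(\Lambda C)^{1/p},\qquad\omega_i=\min\{1,(1-(i-M)/w)_+\},\qquad\psi(m)=\sum_{i>m}\omega_i.$$
Then
$$M\Psi_v=\int_0^{r_0}\psi(m(r))\,\mathrm d(r^p)+\int_{r_0}^\infty(M-m(r))_+\,\mathrm d(r^p).$$
A change of $r_0$ raises $\Psi_v$ by at most $w\Lambda/M=\theta$ times the positive change of $C$. This fits in the error term of (4), so we keep $r_0$ fixed. We compare the changes of the integrands with
$$U(r)=M\cdot\mathbf 1[r<\delta]-(M-m(r))_+,\qquad\text{for which}\quad\int_0^\infty U(r)\,\mathrm d(r^p)=M(\delta^p-C).$$

First let $r<r_0$ and $m=m(r)$. If $m\ge M+w+Q$, the integrand stays zero. Otherwise $m\le3M$. Since $\psi$ is nonincreasing, we may ignore all additions except the $M$ original tokens at $o$. A move that changes $m$ by $j$ changes $\psi(m)$ by at most $-\omega_mj+|j|Q/w$. Summing over the moves gives at most
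$$\omega_m\big(m-M\cdot\mathbf1[r\ge\delta]\big)+4MQ/w\le U(r)+w+4MQ/w=U(r)+5\theta M/\Lambda.$$
The last term integrates over $[0,r_0]$ to $5\theta MC$.

Now let $r\ge r_0$, and put $E(r)=\partial(M-m(r))_+$. For $r\ge\delta$ the representatives show that
$$E(r)\le U(r)+|\{c\in T:d_c\le r<d_c+2\delta\}|.\tag{5}$$
Indeed, a copy of $T$ outside the ball gets a representative inside it in at least one move. A copy inside the ball can get a representative outside only when it is deleted, and only if $d_c+2\delta>r$.

Suppose that $v$ is not remote. Then $r_0\ge\delta/\theta$, so (5) applies for all $r\ge r_0$. Every copy counted there has $\delta\le2\theta d_c$. It contributes at most $(d_c+2\delta)^p-d_c^p=O(\theta)d_c^p$ to the integral. The total is $O(\theta)MC$, which proves (4) in this case.

Suppose that $v$ is remote. Its core meets the core $K$ of a selected point $v'$. From $d(v,v')\le\theta(2\delta+d(v,v'))$ we get $d(v,v')\le3\theta\delta$. So $K$ and $o_{v'}$ lie within $(1+6\theta)\delta$ of $v$. Note that $E(r)=0$ whenever $m(r)\ge M+Q$. There are three ranges.

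- For $r<(1+6\theta)\delta$, we have $E(r)\le M+Q$, because each copy is deleted at most once.
- For $(1+6\theta)\delta\le r<3\delta$, the deletion of a copy of $K$ is offset by the addition of its partner, unless its edge was cut. Hence $E(r)\le M+Q-(1-1/g)|K|\le3\theta M$.
- For $r\ge3\delta$, every copy counted in (5) has $d_c>\delta$. This range contributes at most $\sum_{c\in T}(3d_c)^p\le9MC$.

Since $Q\le\theta M$ and $C<\theta^3\delta^p$, the integral of $E$ over $[r_0,\infty)$ is at most $M(\delta^p-r_0^p)_++O(\theta)M\delta^p$. The integral of $U$ over that interval is at least $M(\delta^p-r_0^p)_+-MC$. This proves (4).

*Step 5: the spare deletions.* Let $c\in T$ be spare, with witness $o'\in O$. Since $c\notin\Gamma(o')$, there is a copy in $\Gamma(o')\setminus T$. It lies within $2d(c,o')\le4(d_c+\delta)$ of $c$ and can replace $c$. So the spare deletions raise $C$ by $O(C+\delta^p)$ in total.

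With $r_0$ fixed, one deletion raises $\Psi_v-C$ by at most $r_0^p/M$, and only the $M+w$ nearest copies matter. The total increase of $\Psi_v$ is therefore $O(\Lambda)(C+\delta^p)$. After multiplication by the weight $12/g=12\theta/\Lambda$, it fits in the error term of (4).

Sum (4) over $v$, use $\Psi_v\le(1+\theta)C_v$, multiply by $\alpha'$ and add (3). ∎

Next we turn copies into centers. For $p=1$ we need the following inequality. It is the only result that our upper bounds use without proof.

**Lemma 3 ([9, Theorem 4.1], as stated and reproved in [14, Theorem 3.4]).** Let $A$ be the function for $p=1$. Let $t\in[0,1]$ and $y\in(0,1]$, and put $\tau=\tau(t)$ and $a=a(t,y)$. Let $i,h$ be independent samples from a distribution on a finite set. Suppose that $D_i,R_i\ge0$, $\mathbb E_iD_i=1$, $q_{hi},s_i\in[0,1]$, and
$$R_i(1-\tau q_{hi})\le D_i+D_h\quad\text{whenever }q_{hi}<1.$$
With $\rho_i=\mathbb E_hq_{hi}$, define
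$$\begin{aligned}\mathcal E={}&\mathbb E_i\Big[(1-\tau s_i)\big((1-\rho_i)R_i-D_i-1\big)+\rho_i\big((a-1-2\tau y)D_i+(2-s_i)\tau y(D_i+1)\big)\Big]\\&-\mathbb E_{i,h}\big[(1-q_{hi})(D_h-aD_i)_+\big].\end{aligned}$$
Then $\mathcal E\le2\tau(y-t)^2/y$.

Fix $Y$ with $|Y|\ge M$, fix $t\in I$, and let $\tau=\tau(t)$. We use the coefficients $q_{hi}$ of [8], [9], [14], for copies $h,i\in Y$. They appear only in the analysis.

- If $\tau=0$, or if at least $M$ copies are at distance zero from $i$, let $q_{hi}=1$ for $M$ copies nearest to $i$, including $i$, and let $q_{hi}=0$ otherwise. Let $r_i$ be the largest distance from $i$ to these copies.
- Otherwise let $q_{hi}=\min\{1,(1-d(i,h)/r_i)_+/\tau\}$, where $r_i>0$ is chosen so that $\sum_hq_{hi}=M$. Such a radius exists by continuity.

In both cases $q_{ii}=1$, $\sum_hq_{hi}=M$, and
$$q_{hi}>0\Rightarrow d(i,h)\le r_i(1-\tau q_{hi}),\qquad q_{hi}<1\Rightarrow d(i,h)\ge r_i(1-\tau q_{hi}).\tag{6}$$
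Let $K_h$ be a random set that contains each copy $i$ independently with probability $q_{hi}$.

Fix a data point $v$ and write $d_i=d(v,i)$. For a set $T$ of at most $M$ copies and a number $b\ge0$, put
$$y(T)=|T|/M,\qquad V(T)=\frac1M\sum_{i\in T}d_i^p,\qquad \phi_0(T,b)=a(t,y(T))V(T)+(1-y(T))b.$$
Abbreviate $y=y(T)$, $V=V(T)$ and $a=a(t,y)$.

When a center is opened at $h$ and a set $K$ of copies is deleted, we replace $(T,b)$ by $(T_h\setminus K,b_h)$. Here $b_h=\min\{b,d_h^p\}$, and $T_h=T$ for $h\notin T$, while $T_h=\{i\in T:ad_i^p<d_h^p\}$ for $h\in T$. Substitution shows that $\phi_0$ changes by at most
$$B_h(K)=\begin{cases}y(T\cap K)(b_h-2\tau V)-aV(T\cap K)+2\tau\,y(T\cap K)V(T\cap K),&h\notin T,\\[2pt] d_h^p-\frac1M\sum_{i\in T\setminus K}(d_h^p-ad_i^p)_+-\phi_0(T,b),&h\in T.\end{cases}$$
The next lemma adapts the calculation of [14, Lemma 3.3] to whole copies.

**Lemma 4.** For $p=1$,
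$$\frac1M\sum_{h\in Y}\mathbb E\,B_h(K_h)\le tA''(t)(y-t)V+\frac VM.\tag{7}$$

*Proof.* The case $T=\emptyset$ is trivial. Otherwise let $\mathbb E_i$ and $\mathbb E_h$ denote uniform averages over $T$, and put $\rho_i=\mathbb E_hq_{hi}$. Then $\frac1M\sum_{h\notin T}q_{hi}=1-y\rho_i$. Choose $s_i\in[0,1]$ with $\frac1M\sum_{h\notin T}q_{hi}^2=s_i(1-y\rho_i)$.

The terms with $h\in T$ contribute
$$V-yaV-y(1-y)b-y^2\,\mathbb E_{i,h}\big[(1-q_{hi})(d_h-ad_i)_+\big].\tag{8}$$
For the other terms, (6) and the triangle inequality give
$$\begin{aligned}\frac1M\sum_{h\notin T}q_{hi}b_h&\le(1-y\rho_i)\min\{b,\ d_i+(1-\tau s_i)r_i\}\\&\le(1-y)b+y(1-\rho_i)\big(d_i+(1-\tau s_i)r_i\big).\end{aligned}$$
Independence and $2q_{hi}q_{hj}\le q_{hi}^2+q_{hj}^2$ give
$$2\,\mathbb E\big[y(T\cap K_h)V(T\cap K_h)\big]\le\frac1M\sum_{i\in T}q_{hi}^2(V+yd_i)+\frac2{M^2}\sum_{i\in T}q_{hi}d_i.$$
So the terms with $h\notin T$ contribute at most
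$$\begin{aligned}y(1-y)b+\frac VM+y\,\mathbb E_i\Big[&y(1-\rho_i)\big(d_i+(1-\tau s_i)r_i\big)\\&+(1-y\rho_i)\big(\tau s_i(V+yd_i)-ad_i-2\tau V\big)\Big].\end{aligned}\tag{9}$$
The terms containing $b$ cancel. If $V=0$, then $(1-\rho_i)r_i=0$ by (6), and all remaining terms vanish.

If $V>0$, put $D_i=yd_i/V$ and $R_i=yr_i/V$. By (6), these satisfy the hypothesis of Lemma 3. Using $\mathbb E_iD_i=1$, the sum of (8) and (9) equals
$$\big(1+3y-(1+y)a-2\tau y\big)V+yV\mathcal E+V/M.$$
The function $A$ satisfies $(1+t)A+tA'=1+3t$. This identity and its derivative give
$$1+3y-(1+y)a-2\tau y=tA''(t)(y-t)-2\tau(y-t)^2.$$
Lemma 3 now yields (7). ∎

Lemma 8 below proves (7) for $p=2$. The next lemma holds in both cases.

**Lemma 5.** If $x=(S,Y)$ has $|Y|\ge M$, then some $x'=(S',Y')$ within Hamming distance $2J$ of $x$ satisfies $|Y'|<|Y|$ and $H(x')\le H(x)$.

*Proof.* If $S=\emptyset$, first set any one center bit. This leaves $\sigma$ unchanged, and taking $t=y=1$ in $\Phi$ shows that $f$ does not increase. So assume $S\ne\emptyset$.

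Let $t$ and the values $y_v$ attain the minimum in $\Phi$. Let $T_v$ be the $My_v$ copies nearest to $v$, and let $b_v=d(v,S)^p$. Put $\phi=\phi_0+2V/M$ and $W=1+y/M$. Then $\Phi=\sum_vW_v\phi_v$. After a move, any choice of at most $M$ surviving copies for each point gives an upper bound on $\Phi$ in the same way. Let $\Phi_+=\sum_{v:T_v\ne\emptyset}\phi_v$.

Minimality has two consequences. First, $d_h^p\le b_v$ for all $h\in T_v$, since otherwise dropping the farthest copy would lower $W_v\phi_v$. Hence $B_h(\emptyset)\le0$, and the formulas for $B_h$ give
$$B_h(K)+B_h(K')\le B_h(K\cup K')\quad\text{for disjoint }K,K'.\tag{10}$$
Second, writing $V_v=V(T_v)$,
$$\sum_vW_v\zeta_v\le0,\qquad\text{where }\zeta_v=tA''(t)(y_v-t)V_v-V_v/M.\tag{11}$$
This is clear if $p=2$ or if all $V_v$ vanish. Otherwise let $\bar y$ be the mean of the $y_v$ with weights $W_vV_v$. Then $t$ minimizes $a(\cdot,\bar y)$ over $I$. This function is strictly decreasing before $\bar y$ and strictly increasing after it. So $|t-\bar y|\le1/M$, and (11) follows.

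*Step 1: the moves.* Call a set $K$ of $M$ copies *isolated* if every other copy is at distance more than $2\,\mathrm{diam}(K)$ from it. For $i\in K$ we claim that $q_{hi}=\mathbf1[h\in K]$. If $q_{hi}>0$ for some $h\notin K$, then (6) gives $r_i>2\,\mathrm{diam}(K)$. Since $\tau\le1/2$, (6) then forces $q_{h'i}=1$ for all $h'\in K$. This contradicts $\sum_hq_{hi}=M$ and proves the claim.

Let $Z$ be the set of copies that lie in no isolated set. By the claim, $K_h\setminus Z$ is empty if $h\in Z$. Otherwise it is the unique isolated set containing $h$.

Split $K_h\cap Z$ into $\max\{1,\lceil|K_h\cap Z|/J\rceil\}$ pieces of size at most $J$, and add $K_h\setminus Z$ to the first piece. Since $h\in K_h$, all pieces are nonempty. Each piece gives a *main move* of weight $1/M$, which opens a center at $h$ and deletes the piece. We also include the deletion of each single copy of $Z$, with weight $4M/J$.

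Every move lowers $|Y|$ and flips at most $M+J+1$ bits. It suffices to prove $\partial H\le0$.

*Step 2: the size.* A main move with piece $K$ raises $\sigma$ by at most $s=M-|K|$, and $|s|\le J$. Since $\sum_h\mathbb E|K_h|=M|Y|$, the expected weighted sum of these values $s$ equals the expected number of pieces beyond the first ones. This is at most $M|Z|/J$.

If $s\neq0$, the piece meets $Z$. Such pieces have expected total weight at most $|Z|$. By (2) and $L=J^3$, the main moves contribute at most
$$\frac GL\Big(\frac MJ+\frac{J^2}L\Big)|Z|\le\frac GL\cdot\frac{2M|Z|}J$$
to $\partial G$. The single deletions contribute at most the negative of the right side. Hence $\partial G\le0$.

*Step 3: the main moves lower $\Phi$.* A point with $T=\emptyset$ never gets worse, so fix a point with $T\ne\emptyset$. By (10), its $\partial\phi_0$ is at most the left side of (7). Each copy is deleted with expected total weight 1, so $\partial V\le-V$. Therefore $\partial\phi\le\zeta$.

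Let $X$ be the expected weighted sum of the new values of $\phi$ over the moves that shrink $T$. These moves have weight at least 1, and the other moves do not raise $\phi$. So $\partial\phi\le X-\phi$. Shrinking $T$ lowers $W$ by at least $M^{-2}$, and thus
$$\partial(W\phi)\le W\partial\phi-\frac X{M^2}\le\Big(W-\frac1{M^2}\Big)\partial\phi-\frac\phi{M^2}\le W\zeta-\frac\phi{4M^2}.$$
The last step uses $-\zeta\le(2/3+1/M)V\le3\phi/4$. By (11), the main moves contribute at most $-\Phi_+/(4M^2)$ to $\partial\Phi$.

*Step 4: the single deletions.* Suppose that a copy of $Z\cap T_v$ is deleted. If $|T_v|<M$, dropping it raises $\phi_v$ by at most $b_v/M\le\phi_v$.

If $|T_v|=M$, then $T_v$ is not isolated. So some other copy lies within $5d_{(M)}$ of $v$. Using it as a replacement raises $V_v$ by at most $25d_{(M)}^p/M\le25V_v$, and hence raises $\phi_v$ by at most $25\phi_v$.

Since $W_v\le2$ and $|T_v|\le M$, the single deletions contribute at most $(4M/J)\cdot50M\Phi_+=\Phi_+/(4M^2)$. Together with Step 3, this gives $\partial\Phi\le0$. ∎

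It remains to handle instances in which the last few centers matter. The next lemma is a simple case of the fact that local search works well on stable instances [15], [16].

**Lemma 6.** Let $2\le m\le k$ and $0<\eta\le1$, and suppose that $\mathrm{OPT}_{m-1}\ge(1+\eta)\mathrm{OPT}_m$. Let $1\le|S|\le m$ and $\mathrm{cost}(S)>\frac32\mathrm{OPT}_m$. Then changing $O(\eta^{-2})$ centers yields a set $S'$ with $|S'|\le m$ and $\mathrm{cost}(S')\le(1-\frac1{6m})\,\mathrm{cost}(S)$.

*Proof.* By repeating a center, regard $S$ as a multiset of size $m$. Let $O$ be an optimal set of $m$ centers. Write $d_v=d(v,S)$ and $\delta_v=d(v,O)=d(v,o_v)$.

We first use the swaps of [4], [17]. Map each $o\in O$ to a nearest center $\pi(o)\in S$. Swap each center that has exactly one preimage with that preimage. Swap each remaining $o$ with a center that has no preimage, using each such center at most twice. A point moves to $o_v$ when $o_v$ enters. If it loses its center in another swap, it can use $\pi(o_v)$, at distance at most $d_v+2\delta_v$. The cost changes of these $m$ swaps therefore sum to at most
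$$\sum_v\big[\delta_v^p-d_v^p+2((d_v+2\delta_v)^p-d_v^p)\big]\le41\,\mathrm{OPT}_m-\tfrac12\mathrm{cost}(S).$$
This proves the lemma if $\mathrm{cost}(S)>164\,\mathrm{OPT}_m$. Assume the contrary, so that $\mathrm{OPT}_m>0$.

Let $n_o$ be the size of the cluster of $o$, and let $\ell_o=d(o,O\setminus\{o\})$. Closing $o$ costs at least $\eta\,\mathrm{OPT}_m$. Since $(\delta+\ell)^p\le(1+\eta/2)\delta^p+3\ell^p/\eta$, we get $n_o\ell_o^p\ge\eta^2\mathrm{OPT}_m/6$.

Put $\gamma=1/140$, and call $o$ *bad* if $d(o,S)>\gamma\ell_o$. Every point in the cluster of a bad $o$ has $d_v+\delta_v>\gamma\ell_o$. Since $\sum_v(d_v+\delta_v)^p=O(\mathrm{OPT}_m)$, there are $O(\eta^{-2})$ bad centers.

The balls of radius $\ell_o/3$ around the points $o\in O$ are disjoint. Call $o$ *regular* if it is not bad and its ball contains exactly one member $s(o)$ of $S$. There are at most as many balls with several members as empty balls, and the center of an empty ball is bad. So only $O(\eta^{-2})$ centers of $O$ are irregular.

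Consider the swap of $s(o)$ for $o$, for each regular $o$, and one joint swap of all remaining centers. These are at most $m$ moves. Let $v$ be served by $s\in S$, and put $o=o_v$.

- If $s$ and $o$ belong to the same move, send $v$ to $o$ in that move.
- If $s=s(o')$ with $o'\ne o$, then $d(s,o')\le\gamma\,d(o,o')$ implies $d(s,o')\le2\gamma(d_v+\delta_v)$. Send $v$ to $o'$ in the move of $s$, and to $o$ in the move of $o$.
- Otherwise $s$ is in the joint swap and $o$ is regular. Then $\ell_o<3(d_v+\delta_v)$. In the joint swap send $v$ to $s(o)$, at distance at most $\delta_v+3\gamma(d_v+\delta_v)$.

In all other moves $v$ stays at $s$. In each case the changes for $v$ sum to at most $\delta_v^p-d_v^p+14\gamma(d_v^p+\delta_v^p)$. The total is at most $1.1\,\mathrm{OPT}_m-0.9\,\mathrm{cost}(S)\le-\mathrm{cost}(S)/6$. ∎

**Theorem 1.** Fix $\epsilon\in(0,1)$. For discrete $k$-median clustering, the GSEMO using Eq. (1) achieves the approximation ratio $1+2/e+\epsilon$, with at most $k$ centers, after at most $|F|^{O_\epsilon(1)}\log(2n\Delta)$ iterations in expectation.

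*Proof.* We apply Lemma 1 with $r=O_\epsilon(1)$ and $T=O_\epsilon(|F|\log(2n\Delta))$. If $k\le L$, an optimal solution is within distance $L$ of $\mathbf0$. So assume $k>L$, and put $\eta=\theta/(2L)$.

Suppose first that some $m$ with $k-L<m\le k$ satisfies $\mathrm{OPT}_{m-1}\ge(1+\eta)\mathrm{OPT}_m$. The largest such $m$ has $\mathrm{OPT}_m\le(1+\eta)^L\mathrm{OPT}\le(1+\theta)\mathrm{OPT}$. For $j\ge1$, let $\mathcal X_j$ consist of the solutions with $Y=\emptyset$, $|S|\le m$ and
$$f\le\max\big\{\tfrac32\mathrm{OPT}_m,\ (1-\tfrac1{6m})^{j-1}nd_{\max}^p\big\}.$$
These sets are closed, any single center lies in $\mathcal X_1$, and Lemma 6 connects consecutive levels. Every positive cost is at least $d_{\min}^p$. So after $O(k\log(2n\Delta))$ levels the cost is at most $\frac32(1+\theta)\mathrm{OPT}\le\alpha\,\mathrm{OPT}$.

Now suppose that there is no such $m$. Then $\mathrm{OPT}>0$, and there is a set $O$ of at most $k-L$ centers with $\mathrm{cost}(O)\le(1+\theta)\mathrm{OPT}$. Choose
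$$G(\sigma)=10\,\mathrm{OPT}\cdot e^{(\sigma-Mk)/L},\qquad B=(\alpha+\epsilon/2)\mathrm{OPT}.$$
Then $G(M+M|O|)\le10e^{-M/2}\mathrm{OPT}\le\theta\,\mathrm{OPT}$. Moreover, $H(x)\le10\,\mathrm{OPT}$ implies $\sigma(x)\le Mk$. We divide the run into three phases.

*Phase 1: finding a fractional clustering.* For $j\ge1$, let $\mathcal X_j$ be the closed set of solutions with $S=\emptyset$ and
$$H\le\max\Big\{B,\ \Big(1-\frac\theta{7M|F|}\Big)^{j-1}20nd_{\max}^p\Big\}.$$
Setting any $M$ copy bits of $\mathbf0$ reaches $\mathcal X_1$. If $x\in\mathcal X_j$ has $H(x)>B$, then Lemma 2 gives
$$\partial H\le(\alpha+O(\theta))\mathrm{OPT}-(1-O(\theta))H(x)\le-\theta H(x),$$
provided that $c_0$ is large enough. One of the moves therefore reaches $\mathcal X_{j+1}$. Since $\mathrm{OPT}\ge d_{\min}^p$, we have $H\le B$ after $O_\epsilon(|F|\log(2n\Delta))$ levels.

*Phase 2: turning copies into centers.* Continue with the closed sets $\{H\le B,\ |Y|\le j\}$ for $j=Mk,Mk-1,\dots,M-1$. The first contains the last set of Phase 1, and Lemma 5 connects consecutive ones.

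*Phase 3: removing the last copies.* Let $H(x)\le B$ and $|Y|<M$. Then $S\neq\emptyset$. Open a center at every copy and delete all copies, which flips at most $2M$ bits. Since $a\ge1$, the new cost is at most $\Phi(S,Y)$. The size $\sigma$ grows by at most $M^2$, and $e^{M^2/L}B\le(\alpha+\epsilon)\mathrm{OPT}$. So we reach the closed set
$$\{Y=\emptyset,\ H\le(\alpha+\epsilon)\mathrm{OPT}\}.$$
Its members have $|S|\le k$ and $\mathrm{cost}(S)\le(\alpha+\epsilon)\mathrm{OPT}$. Lemma 1 completes the proof. ∎

Randomness is used only to find the moves. Trying all flips of at most $r$ bits on all members of $P$, for $T$ rounds, is a deterministic Pareto local search with the same guarantee.

## IV. Theoretical Analysis of the GSEMO for $k$-Means Clustering

We first restrict the centers to a finite set whose size does not depend on the dimension.

**Lemma 7 (Inaba, Katoh and Imai [18]).** Let $F$ be the set of centroids of all multisets of $j$ data points. Then $|F|\le n^j$, and some set of at most $k$ points of $F$ has cost at most $1+1/j$ times the optimal $k$-means cost.

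*Proof.* Replace the centroid of each optimal cluster by the mean of $j$ independent uniform samples from that cluster. The expected squared displacement is $1/j$ times the variance of the cluster. So the expected cost of the cluster is multiplied by $1+1/j$. ∎

We use Eq. (1) on this set $F$, with $p=2$ and $A\equiv11/3$. The only missing ingredient is (7). It follows from the calculation of Byrka et al. [8], which we include for completeness.

**Lemma 8.** For $p=2$ and Euclidean distances, the left side of (7) is at most zero.

*Proof.* Here $\tau=0$ and $a=11/3$. Assume $T\ne\emptyset$, and use the averages from the proof of Lemma 4. The terms with $h\in T$ contribute at most $V-yaV-y(1-y)b$. By (6), for $i\in T$,
$$\frac1M\sum_{h\notin T}q_{hi}b_h\le(1-y\rho_i)\min\{b,(d_i+r_i)^2\}\le(1-y)b+y\,\mathbb E_h\big[(1-q_{hi})(d_i+d(i,h))^2\big].$$
The terms $-aV(T\cap K_h)$ contribute $-aV+y^2\,\mathbb E_{i,h}[q_{hi}ad_i^2]$. So the left side of (7) is at most
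$$V-(1+y)aV+y^2\,\mathbb E_{i,h}\max\{ad_i^2,(d_i+d(i,h))^2\}.\tag{12}$$

For $u,u'\ge0$ and $0\le c\le u+u'$, we claim that
$$\max\{au^2,(u+c)^2\}+\max\{au'^2,(u'+c)^2\}\le a(u^2+u'^2)+\tfrac83c^2.$$
If at least one maximum is attained by its first entry, this follows from $(u+c)^2\le2u^2+2c^2$ and its counterpart for $u'$. Otherwise put $s=u+u'$. The right side minus the left side is then at least $\frac23(2s-c)(s-c)\ge0$.

In Euclidean space, $\mathbb E_{i,h}\,d(i,h)^2\le2\,\mathbb E_id_i^2$. Averaging the claim therefore bounds the expectation in (12) by $(a+8/3)V/y=(2a-1)V/y$. Hence (12) is at most $(a-1)(y-1)V\le0$. ∎

**Theorem 2.** Fix $\epsilon\in(0,1)$. For $k$-means clustering in any dimension, take $F$ from Lemma 7 with $j=\lceil10/\epsilon\rceil$, and use Eq. (1) with accuracy $\epsilon/2$. The GSEMO achieves the approximation ratio $11/3+\epsilon$, with at most $k$ centers, after at most $n^{O_\epsilon(1)}\log(2n\Delta)$ iterations in expectation.

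*Proof.* Lemma 8 gives (7), so the proof of Theorem 1 applies with $p=2$ and $\alpha=11/3$. By Lemma 7, the resulting ratio is at most $(11/3+\epsilon/2)(1+\epsilon/10)\le11/3+\epsilon$. ∎

## V. Conclusion

With a suitable encoding and fitness function, the GSEMO reaches the approximation threshold of discrete $k$-median up to any fixed $\epsilon$, and it matches the best published ratio for $k$-means. This answers the question of [2] on better ratios for these two problems. No new variation or selection operator is needed.

The running times are of theoretical interest only, since the degree of the polynomial is exponential in a power of $1/\epsilon$. Reducing it is a natural next step. We have not determined the exact ratio of the GSEMO under the original reformulation of [2], and we have not treated individual fairness. For the latter, the main obstacle is that the moves of Lemma 2 need not preserve hard radius constraints.

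## References

[1] A. Mukhopadhyay, U. Maulik, and S. Bandyopadhyay, "A survey of multiobjective evolutionary clustering," *ACM Computing Surveys*, vol. 47, no. 4, 2015.

[2] C. Qian, "Can evolutionary clustering have theoretical guarantees?" *IEEE Transactions on Evolutionary Computation*; arXiv:2212.01771.

[3] M. Laumanns, L. Thiele, and E. Zitzler, "Running time analysis of multiobjective evolutionary algorithms on pseudo-Boolean functions," *IEEE Transactions on Evolutionary Computation*, vol. 8, no. 2, 2004.

[4] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit, "Local search heuristics for $k$-median and facility location problems," *SIAM Journal on Computing*, vol. 33, no. 3, 2004.

[5] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu, "A local search approximation algorithm for $k$-means clustering," *Computational Geometry*, vol. 28, 2004.

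[6] V. Cohen-Addad, A. Gupta, L. Hu, H. Oh, and D. Saulpic, "An improved local search algorithm for $k$-median," in *SODA*, 2022.

[7] V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, and O. Svensson, "A $(2+\varepsilon)$-approximation algorithm for metric $k$-median," in *STOC*, 2025.

[8] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, and Z. Wang, "$k$-Clustering via iterative randomized rounding," arXiv:2604.06046, 2026.

[9] OpenAI, "The approximation threshold for metric $k$-median," preprint, github.com/openai/math, September 2026.

[10] U. Feige, "A threshold of $\ln n$ for approximating set cover," *Journal of the ACM*, vol. 45, no. 4, 1998.

[11] K. Jain, M. Mahdian, and A. Saberi, "A new greedy approach for facility location problems," in *STOC*, 2002.

[12] J. Byrka, Y. Guo, Y. S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan, and Z. Wang, "Iterative randomized rounding for $k$-median in general and Euclidean metrics," arXiv:2610.31229, 2026.

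[13] S. Li and O. Svensson, "Approximating $k$-median via pseudo-approximation," *SIAM Journal on Computing*, vol. 45, no. 2, 2016.

[14] M. Hajiaghayi, M. Mahdian, and V. Mirrokni, "Metric facility location at the approximation threshold," arXiv:2611.35229, 2026.

[15] P. Awasthi, A. Blum, and O. Sheffet, "Stability yields a PTAS for $k$-median and $k$-means clustering," in *FOCS*, 2010.

[16] V. Cohen-Addad and C. Schwiegelshohn, "On the local structure of stable clustering instances," in *FOCS*, 2017.

[17] A. Gupta and K. Tangwongsan, "Simpler analyses of local search algorithms for facility location," arXiv:0809.2554, 2008.

[18] M. Inaba, N. Katoh, and H. Imai, "Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering," in *SoCG*, 1994.
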